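# Simultaneous inversion for breaking the time-stepping barrier of hyperbolic PDEs with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propagating a wave across an $n\times n$ grid takes of the order of $n$ time steps. It therefore costs $n^3$ operations even when each step, explicit or implicit, has linear complexity. Known faster methods require structure in the medium, such as smoothness or homogeneity. We show that the cubic barrier can be broken for arbitrary $L^\infty$ coefficients and arbitrary initial data of finite energy: the finite-element solution at a given time $t\le1$ can be computed deterministically, to accuracy $\varepsilon$ in energy norm, in $\mathcal O(n^{2.99}\ln^C(n/\varepsilon))$ bit operations. The method splits the dynamics into independent frequency bands and advances many bands together, through a single inverse of the product of their space-time operators. In every dimension we also obtain a power saving in the number of exact arithmetic operations.

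## 1. Introduction

Time stepping is the standard method for integrating hyperbolic PDEs in heterogeneous media. Its cost is at least the number of points of the space-time grid. On a grid with $N=n^d$ nodes this number is of order $n^{d+1}$, although the medium, the initial state and the final state are each described by $\mathcal O(n^d)$ numbers.

Owhadi and Zhang [19] used gamblets to reduce the cost of one implicit step with rough ($L^\infty$) coefficients to $\mathcal O(N\ln^{d+1}N)$. For parabolic PDEs they also proposed to reduce the number of steps by exploiting the rapid decay of fine subbands. For waves there is no such decay, and large steps produce phase errors in those subbands. No choice of scheme removes this difficulty. If a rational function of degree $p$ is at distance less than $1$ from $e^{iT\lambda}$ on $[-1,1]$, then its real part has at least $2\lfloor T/\pi\rfloor$ zeros, so that $p\ge\lfloor T/\pi\rfloor$. Since $T\approx n$ here, explicit schemes, implicit schemes and rational approximations of the propagator [12] all need of the order of $n$ products or solves to resolve the frequencies of the grid.

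Faster methods exist for special media. For smooth coefficients the propagator can be compressed with wavelets [9], wave atoms [7] or Fourier integral operators [8] (at a cost that can be as low as $\mathcal O(n^2\ln n)$ for $d=2$). Spatially constant stencils can be advanced with the FFT [2, 11]. Numerical homogenization [18, 1] allows for rough coefficients and, for regular data, replaces the grid by a coarser one, on which one still steps in time. For general coefficients in dimension $d\ge2$ we know of no bound that improves on $n^{d+1}$ by a power of $n$. This is also the classical cost against which quantum algorithms for lattice waves have been compared [21]. It is thus natural to ask whether the space-time volume is the true complexity of wave propagation in a rough medium.

We show that it is not. In Section 2 we give an algorithm that applies $e^{iTA}$, for any Hermitian stencil matrix $A$ on a planar grid, in $NT^{0.99}$ bit operations up to logarithmic factors. In Section 3 we deduce the bound $n^{2.99}$ for the wave PDE of [19] with $d=2$. These bounds include all precomputations and all rounding errors. In Section 4 we obtain a power saving in every dimension, in the weaker sense of counting exact arithmetic operations. The bit complexity for $d\ge3$ remains open. The results are asymptotic: we have not optimized the exponents, and the algorithms are not competitive at practical grid sizes. Proofs are given in Section 5.

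The method combines three known ingredients. The first is component mode synthesis [6], with interior modes enriched by resolvent expansions as in [3, 14]. The second is Montgomery's device [17] for obtaining many inverses from the inverse of one product. The third is Coppersmith's discovery [5], used here in the form proved by Le Gall [15], that a dense matrix can be applied to polynomially many vectors at almost the cost of applying it to one. The last tool does not seem to apply to a single trajectory, in which each matrix meets one vector at a time. Our contribution is to show that the first two create the required batches of vectors, and that for $d=2$ they do so at essentially no cost. Accepting longer numbers in exchange for access to fast matrix multiplication is also the principle of the sparse solver of Peng and Vempala [20].

## 2. The fast propagator

### 2.1 The problem

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

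**Definition 2.1.** A *stencil matrix* with $s$ unknowns per node on the grid $\{1,\dots,n\}^d$ is a matrix made of complex $s\times s$ blocks $A_{x,y}$, indexed by pairs of nodes, such that $A_{x,y}=0$ for $|x-y|_\infty>1$. We write $N=n^d$.

No relation between different blocks is assumed. Bit operations are counted on a random access machine that reads as many binary digits of its inputs as it needs. In this section $d=2$ and $C$ denotes absolute constants.

**Theorem 2.2.** *Let $A$ be a Hermitian stencil matrix on a planar grid with $\|A\|\le1$. Let $|v|\le1$, $1\le T\le N$, $\varepsilon\in(0,1)$ and*
$$f(\lambda)=\sum_{t=0}^{T}f_te^{it\lambda},\qquad |f_t|\le1 .$$
*There is a deterministic algorithm that computes $f(A)v$ with error at most $\varepsilon$ in at most*
$$C\,N\,T^{0.99}\,\big(s\ln(3N/\varepsilon)\big)^{C}$$
*bit operations.*

### 2.2 The parameters

Let $C_0$ be a large absolute constant and set
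$$\ell=\lceil C_0\log_2(2sN/\varepsilon)\rceil,\qquad\eta=2^{-\ell},$$
$$k=\lfloor T^{1/90}\rfloor,\qquad b=k^{21},\qquad W=k^4,\qquad \rho=64\,bs\ell,\qquad\gamma=\tfrac1{210}.$$
We will take coarse time steps of length $b$, perform $k$ of them at once, and treat frequency bands in groups of $W$. The notation $\tilde{\mathcal O}$ hides factors $C(s\ell)^C$.

If $b<\ell$ then $T\le C\ell^{5}$. Theorem 2.2 then follows by time stepping with a Taylor polynomial of $e^{iA}$. We therefore assume that $b\ge\ell\ge20$.

Partition the grid into square *cells* $Q$ of $8b\times8b$ nodes, extending $A$ by zero if necessary. Since $b\le n$, the number of cells is $\nu=\mathcal O(N/b^2)$. The cells form a coarse grid. A block matrix indexed by cells has *range* $j$ if its blocks vanish between cells at sup-distance greater than $j$ in this grid.

Write $A=A_0+E$, where $A_0$ is the part of $A$ that is block diagonal with respect to the cells. Let $\partial$ be the coordinate projection onto the unknowns of the outermost ring of nodes of each cell. Then
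$$\|A_0\|\le1,\qquad\|E\|\le2,\qquad E=\partial E\partial, \tag{2.1}$$
and $\partial$ has rank at most $32bs$ in each cell.

### 2.3 Frequency adapted local spaces

For each integer $m$ with $|m|\le b$, let $\Theta_m$ be the spectral projection of $A$ on the *band* $\{\lambda:|b\lambda-m|\le1\}$. It is used only in the analysis. A subspace is *cellular* if it is a direct sum of subspaces supported in single cells. We write $\Pi_{\mathcal X}$ for the orthogonal projection onto a subspace $\mathcal X$.

**Construction 2.3.** Let $\hat A_0$ be a block diagonal Hermitian matrix with $\|\hat A_0-A_0\|\le\eta$. For each $m$, let $Z=b\hat A_0-mI$ and let $P$ be the spectral projection of $Z$ on $[-2,2]$. Choose cellular subspaces $\mathcal K\subset\operatorname{Im}P$ and $\mathcal F\subset\operatorname{Im}(I-P)$, each of dimension at most $\rho/2$ per cell, such that
$$\|(I-\Pi_{\mathcal K})Z^{j-1}P\partial\|\le\eta,\qquad\|(I-\Pi_{\mathcal F})Z^{-j}(I-P)\partial\|\le\eta\qquad(1\le j\le\ell). \tag{2.2}$$
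Here $Z$ is inverted on $\operatorname{Im}(I-P)$. Define the following block diagonal matrices.

1. The columns of $V_m$ are an orthonormal basis of $\operatorname{Im}P$ made of eigenvectors of the blocks of $\hat A_0$, together with an orthonormal basis of $\mathcal F$. We write $c_{Q,m}$ for the number of columns in the cell $Q$.
2. $D_m$ is diagonal. Its entry is $e^{ib\lambda}$ for a column of $V_m$ of the first kind with eigenvalue $\lambda$, and $0$ for a column of the second kind.
3. $S_m$ has $\rho$ columns per cell: an orthonormal basis of $\mathcal K\oplus\mathcal F$, completed by zero columns.

Finally, let $U$ be the Taylor polynomial of degree $8b$ of $e^{ibA}$ and set
$$F_m=S_m^*V_m,\qquad G_m=(V_m^*UV_m-D_m)F_m^* .$$

Subspaces satisfying (2.2) exist, since one may take the spans of the images in question. The matrix $F_m$ has range $0$, while $U$ and $G_m$ have range $1$. All the matrices $F_m$ map into the same space $(\mathbb C^\rho)^\nu$, which we call the *port space*.

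**Theorem 2.4.** *For every cell $Q$ we have $\sum_mc_{Q,m}=\tilde{\mathcal O}(b^2)$. For every $m$,*
$$\|(I-V_mV_m^*)\Theta_m\|\le4b\ell\eta, \tag{2.3}$$
$$\|D_m+G_mF_m-V_m^*e^{ibA}V_m\|\le10\,b\eta. \tag{2.4}$$
*Furthermore, for a suitable choice in Construction 2.3, all the matrices $V_m,D_m,F_m,G_m$ can be computed to accuracy $\eta$ in norm in $\tilde{\mathcal O}(Nb^4)$ bit operations. The computed matrices have the same sparsity structure, and their entries lie in $2^{-L}\mathbb Z[i]$ with $L=\mathcal O(\ell)$.*

The proof is in Subsection 5.1. The dynamics is thus reduced to $2b+1$ independent recurrences
$$x_{m,j+1}=(D_m+G_mF_m)\,x_{m,j}. \tag{2.5}$$

**Remark 2.5.** One step of all the recurrences (2.5) costs $\tilde{\mathcal O}(\nu b^3)=\tilde{\mathcal O}(Nb)$, which is the cost of the $b$ fine steps it replaces. Nothing has been gained yet, but the work now consists of products with large dense blocks. In dimension $d$ the same count gives $Nb^{d-1}$. This is why Theorem 2.2 is restricted to $d=2$.

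### 2.4 Simultaneous inversion

We now perform $k$ steps of (2.5) at almost the cost of one. Work with polynomials in an indeterminate $z$ modulo $z^{k+1}$, and set
$$X_m=\sum_{j=0}^kz^jx_{m,j},\qquad\Delta_m=(I-zD_m)^{-1},\qquad p_m=F_mX_m .$$
The recurrence (2.5) gives
$$X_m=\Delta_m(x_{m,0}+zG_mp_m). \tag{2.6}$$
Multiplying by $F_m$, we obtain a space-time system on the port space:
$$B_mp_m=g_m,\qquad B_m:=I-zF_m\Delta_mG_m,\qquad g_m:=F_m\Delta_mx_{m,0}. \tag{2.7}$$
The matrix $B_m$ is invertible because $B_m\equiv I$ modulo $z$. Multiplication by $B_m$ treats all time levels at once, whereas solving (2.7) by substitution treats them one after the other.

Algorithm 1 replaces $W$ such solves by multiplications. Split the bands into groups of $W$, completing the last group with $B_m=I$ and $g_m=0$. Within a group, relabel the bands $1,\dots,W$ and precompute
$$H:=(B_W\cdots B_1)^{-1}=B_1^{-1}\cdots B_W^{-1}.$$

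> **Algorithm 1** ($k$ steps for a group of $W$ bands).
> 1. For each $m$, set $Y_m=g_m$.
> 2. For $m=2,\dots,W$, multiply $Y_1,\dots,Y_{m-1}$ by $B_m$.
> 3. Multiply $Y_1,\dots,Y_W$ by $H$.
> 4. For $m=1,\dots,W-1$, multiply $Y_{m+1},\dots,Y_W$ by $B_m$.
> 5. For each $m$, set $p_m=Y_m$ and compute $X_m$ from (2.6).

After Line 2 we have $Y_m=B_W\cdots B_{m+1}g_m$. After Line 3 we have $Y_m=B_1^{-1}\cdots B_m^{-1}g_m$, and after Line 4 we have $Y_m=B_m^{-1}g_m$. The algorithm is therefore exact, and it does not require the $B_m$ to commute. Each $B_m$ is used at most twice, each time on a batch of vectors. The matrix $H$ is much larger than any one $B_m$, but it is shared by $W$ bands.

Products of many $B_m$ may be very badly conditioned. We therefore run Algorithm 1 in exact integer arithmetic and pay for every digit.

**Theorem 2.6.** *Let $D_m,F_m,G_m$ be the computed matrices of Theorem 2.4. The matrices $H$ of all groups can be computed exactly in $\tilde{\mathcal O}(Nb^3)$ bit operations. Given initial states of norm at most $C$ with entries in $2^{-L}\mathbb Z[i]$, Algorithm 1 then computes $x_{m,1},\dots,x_{m,k}$ exactly, for all $2b+1$ bands, in a total of $\tilde{\mathcal O}(Nb^{1+\gamma})$ bit operations.*

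The proof is in Subsection 5.2.

### 2.5 The algorithm

Let $\mathfrak g$ be the centered Gaussian density of variance $1/(8\ell)$ and define the filters
$$\phi_m(\lambda)=\int_{m-1/2}^{m+1/2}\mathfrak g(b\lambda-y)\,dy .$$
Write $J=\lfloor T/b\rfloor$, and set $f_t=0$ for $t>T$.

> **Algorithm 2** (Fast propagator).
> 1. Compute the matrices of Theorem 2.4 and the matrices $H$.
> 2. For each $m$, compute $v_m\approx\phi_m(A)v$ and $x_{m,0}\approx V_m^*v_m$.
> 3. Compute $x_{m,j}$ for all $m$ and all $j\le J$, by $\lceil J/k\rceil$ rounds of Algorithm 1. After each round, round the states to $L$ binary places.
> 4. For each $m$ and $0\le t<b$, compute $y_{m,t}=\sum_{j=0}^Jf_{jb+t}\,x_{m,j}$.
> 5. Return $\sum_{t=0}^{b-1}e^{itA}\sum_mV_my_{m,t}$, evaluated by Horner's rule.

The dominant cost is that of Line 3, namely $\frac{T}{bk}\cdot\tilde{\mathcal O}(Nb^{1+\gamma})=\tilde{\mathcal O}(NTk^{-0.9})$. We check in Subsection 5.3 that Algorithm 2 has the accuracy and complexity stated in Theorem 2.2.

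## 3. The wave PDE with rough coefficients

Let $\Omega=(0,1)^2$ and consider
$$\begin{cases}\mu(x)\,\partial_t^2u-\operatorname{div}\big(a(x)\nabla u\big)=\theta(t)g(x)&\text{in }\Omega\times(0,1),\\ u=u_0,\quad\partial_tu=v_0&\text{at }t=0,\\ u=0&\text{on }\partial\Omega\times(0,1).\end{cases} \tag{3.1}$$
The symmetric matrix $a$ and the density $\mu$ are measurable and satisfy
$$0<\lambda_{\min}I\le a\le\lambda_{\max}I,\qquad0<\mu_{\min}\le\mu\le\mu_{\max}.$$
In this section constants may depend on these four bounds.

Let $(\varphi_i)$ be the bilinear nodal basis on the uniform mesh of size $h=1/n$, $n\ge2$, and let $u_0,v_0$ belong to its span. The finite-element solution $u_h=\sum_iq_i(t)\varphi_i$ is determined by
$$M\ddot q+Kq=\theta(t)\,\mathbf g,\qquad\mathbf g_i=\int_\Omega g\varphi_i, \tag{3.2}$$
where $M$ and $K$ are the mass and stiffness matrices. The input consists of the element mass and stiffness matrices, the vectors $q(0),\dot q(0),\mathbf g$, and the signal $\theta$.

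**Theorem 3.1.** *Let $\varepsilon\in(0,\frac12)$, $t\in[0,1]$ and $\|u_0\|_{H^1_0(\Omega)}+\|v_0\|_{L^2(\Omega)}+\|g\|_{L^2(\Omega)}\le1$. Assume that $|\theta|\le1$ and that $\theta$ is a polynomial of degree at most $\ln(n/\varepsilon)$ on each interval $[jh,(j+1)h)$. One can compute finite-element functions $u^{\rm ap},v^{\rm ap}$ such that*
$$\|u_h(t)-u^{\rm ap}\|_{H^1_0(\Omega)}+\|\partial_tu_h(t)-v^{\rm ap}\|_{L^2(\Omega)}\le\varepsilon$$
*in $\mathcal O\big(n^{2.99}\ln^C(n/\varepsilon)\big)$ bit operations.*

The proof is in Subsection 5.4. The reference solution is exact in time, so the phases of all frequencies of the mesh are resolved. The medium may trap, scatter or localize waves in any way.

**Remark 3.2.** Sums of polylogarithmically many sources $\theta(t)g(x)$ are covered by linearity. Some restriction on the source is necessary, because a general source on the space-time grid takes $n^3$ operations to read.

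**Remark 3.3.** The proof uses only that $M$ is local and well conditioned, and that $K$ is a sum of local positive semidefinite matrices with $K\le Ch^{-2}M$. It therefore also applies to quasi-uniform meshes of polygons, to elements of any fixed degree, to Neumann conditions and to planar elasticity.

## 4. Arbitrary dimension

For $d\ge3$ the reduction of Subsection 2.3 is too expensive (Remark 2.5). If every arithmetic operation has unit cost, simultaneous inversion can instead be applied directly to patches of the grid. The $W$ right hand sides are then packed into one with a small parameter, in the manner of the approximate algorithms of Bini et al. [4].

**Theorem 4.1.** *For every $d\ge1$ there are constants $\delta_d>0$ and $C_d$ with the following property. Let $A$ be a stencil matrix, not necessarily Hermitian, with $\|A\|\le2$. Let $1\le T\le n$ and $\varepsilon\in(0,1)$. The result of applying $A$ to a vector $v$ a total of $T$ times can be computed, with error at most $\varepsilon|v|$, in at most $C_d\,s^3NT^{1-\delta_d}$ exact arithmetic operations on complex numbers.*

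**Corollary 4.2.** *For $\Omega=(0,1)^d$, multilinear elements and $g=0$, the accuracy of Theorem 3.1 can be reached in $\mathcal O\big(n^{d+1-\delta_d}\ln^{C_d}(n/\varepsilon)\big)$ exact arithmetic operations.*

The proofs are in Subsection 5.5. The numbers that occur have polynomially many digits in $T$, and we claim no saving in bit operations here.

## 5. Appendix

### 5.1 Proof of Theorem 2.4

A cell carries $64sb^2$ unknowns. Each eigenvalue $\lambda$ of $\hat A_0$ satisfies $|b\lambda-m|\le2$ for at most five integers $m$. Hence
$$\sum_mc_{Q,m}\le320\,sb^2+(2b+1)\rho/2=\tilde{\mathcal O}(b^2).$$
Now fix $m$, drop it from the notation, and set $Y=bA-mI$. By (2.1),
$$Y-Z=b\,\partial E\partial+b(A_0-\hat A_0). \tag{5.1}$$

**Proof of (2.3).** Telescoping the sequence $Z^{-j}(I-P)Y^j$ gives
$$I-P=Z^{-\ell}(I-P)Y^\ell-\sum_{j=1}^\ell Z^{-j}(I-P)(Y-Z)Y^{j-1}.$$
Multiply on the left by $I-\Pi_{\mathcal F}$ and on the right by $\Theta$. The left hand side becomes $(I-VV^*)\Theta$. We have $\|Y^j\Theta\|\le1$ and $\|Z^{-j}(I-P)\|\le2^{-j}$, so the first term on the right has norm at most $\eta$. By (5.1) and (2.2), each term of the sum has norm at most $2b\eta+b\eta$. This proves (2.3).

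**Proof of (2.4).** Since $\operatorname{Im}S\subset\operatorname{Im}V$, the matrix $F^*F$ is an orthogonal projection. By the definition of $G$,
$$D+GF-V^*e^{ibA}V=V^*(U-e^{ibA})VF^*F-(V^*e^{ibA}V-D)(I-F^*F).$$
The first term has norm at most $\sum_{j>8b}(eb/j)^j\le2^{-8b}\le\eta$.

For the second term, let $x$ be a unit vector with $Fx=0$, and let $w=Vx$. Then $w$ is orthogonal to $\mathcal K\oplus\mathcal F$. In particular $w\in\operatorname{Im}P$, and so $Dx=V^*e^{ib\hat A_0}w$. For $0\le j<\ell$, (2.2) gives
$$|\partial Z^jw|=\big|\big((I-\Pi_{\mathcal K})Z^jP\partial\big)^*w\big|\le\eta .$$
For all $j$ we have $|Z^jw|\le2^j$. It follows that, for $0\le t\le1$,
$$|\partial e^{itZ}w|\le e\eta+\sum_{j\ge\ell}\frac{2^j}{j!}\le4\eta .$$
Duhamel's formula and (5.1) now yield
$$|e^{ibA}w-e^{ib\hat A_0}w|=|e^{iY}w-e^{iZ}w|\le\int_0^1|(Y-Z)e^{itZ}w|\,dt\le8b\eta+b\eta .$$
The second term thus has norm at most $9b\eta$, which proves (2.4).

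**Computation.** We work with $C\ell$ binary digits, with $C$ large. Each block of $A_0$ has order $r=64sb^2$, and we diagonalize it by the classical Jacobi method [10, §8.5]. A rotation on the largest off-diagonal entry multiplies the squared off-diagonal Frobenius norm by at most $1-2/r^2$. It costs $\tilde{\mathcal O}(r)$ when the entries are kept in a heap. Thus $\mathcal O(r^2\ell)$ rotations suffice, at a cost of $\tilde{\mathcal O}(b^6)$ per cell. Since rotations are unitary, their rounding errors accumulate additively.

We obtain a real diagonal matrix $\Lambda_Q$ and an approximation, to accuracy $2^{-10\ell}$, of an exactly unitary matrix $O_Q$ such that $O_Q\Lambda_QO_Q^*$ is within $\eta$ of the block. Take $\hat A_0=\bigoplus_QO_Q\Lambda_QO_Q^*$. Its eigenvalues are known exactly, so in the basis $O_Q$ each $P$ is a known coordinate projection.

In this basis, collect the at most $\rho/2$ columns of the matrices $Z^{j-1}P\partial$, $1\le j\le\ell$, that correspond to boundary unknowns of $Q$. They have norm at most $2^\ell$. Apply Householder QR to them in the coordinates of $\operatorname{Im}P$ (if there are fewer coordinates than columns, take the whole space). By backward stability [13, §19.3], the computed factor is within $2^{-5\ell}$ of an exact isometry whose image contains these columns up to an error $2^{-5\ell}$. No assumption on their conditioning is needed. Let $\mathcal K$ be the sum over the cells of these images, and construct $\mathcal F$ in the same way. Then (2.2) holds.

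It remains to form $V$, $S$, $F=S^*V$ and $G=V^*US-DF^*$ by ordinary matrix products. The blocks of $U$ cost $\tilde{\mathcal O}(b^5)$ per cell, by applying $U$ to each coordinate vector. For each cell and band, every factorization or product has two dimensions $\tilde{\mathcal O}(b^2)$ and one dimension $\tilde{\mathcal O}(b)$, and so costs $\tilde{\mathcal O}(b^5)$. The total is $\tilde{\mathcal O}(\nu b^6)=\tilde{\mathcal O}(Nb^4)$. ∎

### 5.2 Proof of Theorem 2.6

We use the following result of Le Gall [15]. Over any field and for every $\gamma'>0$, the product of an $r\times\lfloor r^{0.302}\rfloor$ matrix by an $\lfloor r^{0.302}\rfloor\times r$ matrix has bilinear rank $\mathcal O(r^{2+\gamma'})$. The rank of a matrix product is invariant under permutations of its three dimensions. Below, "integer" means Gaussian integer.

**Lemma 5.1.** *An integer $r\times r'$ matrix with entries of $\mathcal O(\ell)$ bits, where $r,r'\le2^{\mathcal O(\ell)}$, can be applied exactly to $\mathcal O(k^5)$ integer vectors with entries of $\mathcal O(k\ell)$ bits in $\tilde{\mathcal O}\big((r+b)(r'+b)\,b^\gamma\big)$ bit operations.*

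*Proof.* By the quoted result we may fix an integer $r_0$ and a bilinear scheme over $\mathbb Q$ that multiplies an $r_0\times r_0$ matrix by an $r_0\times\lceil r_0^{0.3}\rceil$ matrix with at most $r_0^{2+\gamma}$ products. Clear its denominators, apply it recursively to depth $\lceil\log_{r_0}b\rceil$, and divide exactly at the end. This multiplies a $b\times b$ matrix by a matrix with at most $b^{0.3}$ columns in $\mathcal O(b^{2+\gamma})$ operations. Each level of the recursion adds $\mathcal O(1)$ bits to the operands. For entries of $\mathcal O(\ell)$ bits, the cost is therefore $\tilde{\mathcal O}(b^{2+\gamma})$ bit operations.

Expand each of the given vectors in base $2^\ell$. This produces $\mathcal O(k^6)=\mathcal O(b^{2/7})$ vectors with entries of $\mathcal O(\ell)$ bits, and $2/7<0.3$. Cut the matrix into $\lceil r/b\rceil\lceil r'/b\rceil$ tiles of size $b\times b$ and apply the above to each tile. Adding the results and recombining the digits costs $\tilde{\mathcal O}(bk^7)\le\tilde{\mathcal O}(b^2)$ per tile. ∎

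Replace $D_m,F_m,G_m,x_{m,0}$ by $2^{2L}D_m,2^LF_m,2^LG_m,2^Lx_{m,0}$. This multiplies $x_{m,j}$ by $2^{(2j+1)L}$, and all data become integers of $\mathcal O(\ell)$ bits.

**Size of the integers.** Let $\|\cdot\|_\infty$ be the maximum row sum norm, and choose $\beta=2^{\mathcal O(\ell)}$ larger than all $\|D_m\|_\infty$ and $\|F_m\|_\infty\|G_m\|_\infty$. For $j\ge1$ the coefficient of $z^j$ in $B_m$ is $-F_mD_m^{j-1}G_m$, which has norm at most $\beta^j$. By induction on $j$, the coefficient of $z^j$ in $B_m^{-1}$ is an integer matrix of norm at most $(2\beta)^j$.

Consequently, in a product of at most $W$ factors $B_m^{\pm1}$, the coefficient of $z^j$ has norm at most
$$\binom{W+j-1}{j}(2\beta)^j\le(2W\beta)^j .$$
The matrix $H$ is such a product, and at every stage of Algorithm 1 the vector $Y_m$ is such a product applied to $g_m$. Since $j\le k$, all integers that occur have $\mathcal O(k\ell)$ bits.

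**Sparsity of $H$.** Consider the matrix polynomials with constant term $I$ whose coefficient of $z^j$ has range $j$ for every $j$. Modulo $z^{k+1}$ they form a group under multiplication. This group contains each $B_m$, hence also $H$ and all partial products. Each of these therefore has at most $(k+1)(2k+1)^2\nu=\mathcal O(k^3\nu)$ nonzero blocks of size $\rho\times\rho$.

**Precomputation.** Forming the coefficients of all the $B_m$ costs $\tilde{\mathcal O}(\nu b^4k^3)$. A product of two elements of the group takes $\mathcal O(k^6\nu)$ products of blocks, and so does an inversion by recursion on the coefficients. Each of these operations thus costs $\tilde{\mathcal O}(\nu k^8b^3)$ with schoolbook arithmetic. We need $\mathcal O(b)$ of them. The total is $\tilde{\mathcal O}(\nu k^8b^4)\le\tilde{\mathcal O}(Nb^3)$.

**Lines 1, 2, 4 and 5.** A batch of at most $W$ polynomial vectors has $\mathcal O(Wk)=\mathcal O(k^5)$ coefficient vectors. To multiply the batch by $B_m$, we apply successively

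- $G_m$ to all coefficient vectors at once, block by block, by Lemma 5.1;
- $\Delta_m$, by the diagonal recurrence $w_j\leftarrow w_j+D_mw_{j-1}$ on the coefficients;
- $F_m$ to all coefficient vectors at once, by Lemma 5.1.

The second operation costs $\tilde{\mathcal O}(k^6\sum_Qc_{Q,m})$. Since $\rho=\tilde{\mathcal O}(b)$, the three together cost
$$\tilde{\mathcal O}\Big(\sum_Q(c_{Q,m}+b)\,b^{1+\gamma}\Big).$$
Each $B_m$ is used at most twice, and Lines 1 and 5 cost no more than one further use each. By Theorem 2.4 the sum over all bands is $\tilde{\mathcal O}(\nu b^{3+\gamma})$.

**Line 3.** Expand each block of $H$ in base $2^\ell$. This gives $\mathcal O(k^4\nu)$ matrices of size $\rho\times\rho$ with entries of $\mathcal O(\ell)$ bits. Each is applied to $\mathcal O(k^5)$ vectors. By Lemma 5.1 this costs $\tilde{\mathcal O}(k^4\nu b^{2+\gamma})$ per group, including the shifts and additions that assemble the result. There are $\mathcal O(b/W)=\mathcal O(b/k^4)$ groups, so the total is again $\tilde{\mathcal O}(\nu b^{3+\gamma})$.

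Since $\nu=\mathcal O(N/b^2)$, the theorem follows. ∎

### 5.3 Proof of Theorem 2.2

**The filters.** The density $\mathfrak g$ has mass at most $2e^{-\ell}$ outside $[-\frac12,\frac12]$. Hence, for $\lambda\in[-1,1]$,
$$0\le\phi_m(\lambda)\le1,\qquad\Big|1-\sum_{|m|\le b}\phi_m(\lambda)\Big|\le2\eta,\qquad\phi_m(\lambda)\le2\eta\ \text{ if }|b\lambda-m|>1 .$$
Each $\phi_m$ is entire and satisfies $|\phi_m(\lambda)|\le\exp(4\ell b^2|\operatorname{Im}\lambda|^2)$. It is therefore bounded by $e^{4\ell}$ on the Bernstein ellipse of parameter $1+1/b$. By [23, Theorem 8.2], its Chebyshev interpolant of degree $p$ has error at most $4be^{4\ell}(1+1/b)^{-p}$, which is at most $\eta$ for some $p=\mathcal O(b\ell)$.

Using the three-term recurrence, whose rounding errors grow polynomially in $p$, we obtain in $\tilde{\mathcal O}(Nb^2)$ bit operations vectors $v_m$ such that
$$|v_m|\le2,\qquad\Big|v-\sum_mv_m\Big|\le Cb\eta,\qquad|(I-\Theta_m)v_m|\le C\eta .$$

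**Accuracy.** Let $\delta=b\ell\eta$ and $w_{m,j}=e^{ijbA}v_m$. Since $\Theta_m$ commutes with $A$, (2.3) gives
$$|(I-V_mV_m^*)w_{m,j}|\le C\delta\quad\text{for all }j. \tag{5.2}$$
Let $R_m$ be the matrix $D_m+G_mF_m$ formed from the computed factors. The exact factors satisfy $\|F_m\|\le1$ and $\|G_m\|\le3$, so (2.4) gives $\|R_m-V_m^*e^{ibA}V_m\|\le C\delta$. Together with (5.2), this yields
$$\|R_m\|\le1+C\delta,\qquad|R_mV_m^*w_{m,j}-V_m^*w_{m,j+1}|\le C\delta .$$
We may take $L$ so large that each rounding changes a state by at most $\eta$. The errors $e_j=|x_{m,j}-V_m^*w_{m,j}|$ then satisfy
$$e_0\le C\eta,\qquad e_{j+1}\le(1+C\delta)e_j+C\delta .$$
For $C_0$ large we have $CT\delta\le1$. Hence the states stay bounded, as Theorem 2.6 requires, and
$$|V_mx_{m,j}-e^{ijbA}v_m|\le CT\delta\qquad(j\le J).$$
Since
$$f(A)=\sum_{t=0}^{b-1}e^{itA}\sum_{j=0}^Jf_{jb+t}\,e^{ijbA},$$
the output of Algorithm 2 is within $CbT^2\delta\le CN^5\eta$ of $f(A)v$. The same bound holds when Lines 4 and 5 use the computed $V_m$, numbers of $\mathcal O(\ell)$ digits, and a Taylor polynomial of degree $\ell$ for $e^{iA}$. For $C_0$ large, the error is at most $\varepsilon$.

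**Complexity.** Lines 1, 2 and 5 cost $\tilde{\mathcal O}(Nb^4)$, and $b^4=k^{84}\le T^{84/90}$. By Theorem 2.6, Line 3 costs
$$\tilde{\mathcal O}\Big(\frac T{bk}\,Nb^{1+\gamma}\Big)=\tilde{\mathcal O}(NTk^{-0.9})=\tilde{\mathcal O}(NT^{0.99}).$$
Line 4 is the product of an $\tilde{\mathcal O}(N)\times(J+1)$ matrix by a $(J+1)\times b$ matrix. We round the $f_t$ to $\mathcal O(\ell)$ digits and apply Strassen's algorithm [22], in integer arithmetic, to tiles of size $b\times b$. The cost is
$$\tilde{\mathcal O}\Big(\frac Nb\cdot\frac T{b^2}\cdot b^{2.81}\Big)\le\tilde{\mathcal O}(NT/k).$$
This completes the proof. ∎

### 5.4 Proof of Theorem 3.1

All norms involved are equivalent up to powers of $n$. It is therefore enough to compute every vector with Euclidean error $\varepsilon'=(\varepsilon/n)^C$ for a sufficiently large $C$.

Write $K=\Gamma^*\Gamma$, where $\Gamma$ has four rows per element, obtained from the square root of the element stiffness matrix. We have $\|\Gamma\|\le C$, and the spectrum of $h^{-2}M$ lies in $[C^{-1},C]$. Hence $R=\Gamma M^{-1/2}$ satisfies $\|R\|\le\kappa/2$ for some integer $\kappa=\mathcal O(n)$. Set
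$$\xi=\begin{pmatrix}M^{1/2}\dot q\\\Gamma q\end{pmatrix},\qquad\zeta=\begin{pmatrix}M^{-1/2}\mathbf g\\0\end{pmatrix},\qquad A=\frac1{i\kappa}\begin{pmatrix}0&-R^*\\R&0\end{pmatrix}.$$
The matrix $A$ is Hermitian with $\|A\|\le\frac12$, and (3.2) gives $\dot\xi=i\kappa A\xi+\theta\zeta$. Thus
$$\xi(t)=e^{i\kappa tA}\xi(0)+\int_0^t\theta(t-\tau)e^{i\kappa\tau A}\zeta\,d\tau .$$
Writing $\xi_1$ for the first component of $\xi$, we have
$$\dot q(t)=M^{-1/2}\xi_1(t),\qquad q(t)=q(0)+M^{-1/2}\int_0^t\xi_1(\tau)\,d\tau .$$
It therefore suffices to compute four vectors of the form
$$\int_{[0,\kappa]}e^{i\tau A}y\;d\omega(\tau),\qquad y\in\{\xi(0),\zeta\}. \tag{5.3}$$
Here $|y|\le C$, and $\omega$ has total variation at most $1$. It is either a point mass or has an explicit piecewise polynomial density with $\mathcal O(n)$ pieces.

Since $M$ is well conditioned, $M^{\pm1/2}$ can be approximated to accuracy $\varepsilon'$ by polynomials in $M$ of degree $\mathcal O(\ln(n/\varepsilon))$. Use such a polynomial, and rounded element square roots, in the definition of $R$. The modified matrix $A$ is Hermitian and has norm at most $1$. By Duhamel's formula the modification changes (5.3) by at most $C\kappa\varepsilon'$.

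The modified $A$ couples only unknowns at distance $\mathcal O(\ln(n/\varepsilon))$ in mesh units. After the unknowns in squares of that side length are merged into single nodes, it is a stencil matrix with $s=\mathcal O(\ln^2(n/\varepsilon))$. Extending it by zero, we may assume that its grid has $N$ nodes with $\kappa\le N\le Cn^2$.

Finally, write $\tau=j+(\tau-j)$ with $j=\lfloor\tau\rfloor$ and expand $e^{i(\tau-j)A}$. The vector (5.3) equals
$$\sum_{p\ge0}\frac{(iA)^p}{p!}\sum_{j=0}^\kappa f_{p,j}\,e^{ijA}y,\qquad f_{p,j}=\int_{[j,j+1)}(\tau-j)^p\,d\omega(\tau).$$
We have $|f_{p,j}|\le1$, so only $\mathcal O(\ln(n/\varepsilon))$ values of $p$ are needed. These coefficients are computed in $\mathcal O(n\ln^C(n/\varepsilon))$ bit operations. For each $p$, the inner sum is given by Theorem 2.2 with $T=\kappa$. ∎

### 5.5 Proofs of Theorem 4.1 and Corollary 4.2

In this subsection constants depend on $d$, and we omit a factor $s^3$ from all operation counts.

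Lotti and Romani [16] proved that for every $\gamma'>0$ there is an integer $r\ge1$ such that a $p\times p$ matrix can be multiplied by a $p\times p^r$ matrix in $\mathcal O(p^{r+1+\gamma'})$ operations. Fix such an $r$ for $\gamma'=1/(3d)$, and redefine
$$b=\big\lfloor T^{1/((dr+1)(2d+3))}\big\rfloor,\qquad k=b^{dr+1},\qquad W=k^{d+2}.$$
Then $k^{2d+3}\le T\le n$ and $k\ge b^2$. We may assume that $b\ge2$, since otherwise $T$ is bounded. We will apply $A^k$ approximately in $\mathcal O(Nkb^{-2/3})$ operations.

**Patches.** Cover the grid by disjoint cubes of side $k$. Enlarge each to a concentric patch of $N'=(3k)^d$ nodes, extending $A$ and $v$ by zero. Let $A_m$ and $v_m$ be their restrictions to the $m$th patch, translated to a common reference patch. On the central cube, $A^kv$ coincides with $A_m^kv_m$. This vector is the coefficient of $z^k$ in $B_m^{-1}v_m$, where now $B_m=I-zA_m$.

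Split the patches into groups of $W$, completing the last group with zeros. Since $N\ge k^{2d+2}$, there are $\mathcal O(N/(N'W))$ groups. For each group, precompute $H=(B_W\cdots B_1)^{-1}$ modulo $z^{k+1}$ as a dense matrix polynomial. Precompute also the products
$$B_{m+b-1}\cdots B_m,\qquad m=1,\ b+1,\ 2b+1,\dots, \tag{5.4}$$
and their values at the $2b$th roots of unity. By ordinary methods this costs $\mathcal O(Wk^2N'^3)$ per group, and hence $\mathcal O(Nk^{2d+2})\le\mathcal O(NT/k)$ in total.

**Packed inversion.** For $0<\sigma\le\frac12$, consider the recurrence
$$u_{m+1}=B_mu_m-\sigma^mv_m\pmod{z^{k+1}},\qquad m=1,\dots,W. \tag{5.5}$$
Run it once from $u_1=0$, and call the final value $y$. Run it again from $u_1=-Hy$. The final value is now $u_{W+1}=0$, and therefore
$$\sigma^{-m}u_m=B_m^{-1}v_m+\sum_{m'>m}\sigma^{m'-m}B_m^{-1}\cdots B_{m'}^{-1}v_{m'} .$$
Since $\|A_m\|\le2$, the coefficient of $z^k$ in $\sigma^{-m}u_m$ is within $2\sigma(2W)^k|v|$ of $A_m^kv_m$. Assembling the central cubes, we obtain a linear map whose distance from $A^k$ is at most $2\sigma(2W)^kN$.

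**Cost of (5.5).** We advance $b$ indices at a time. The vector $u_{m+b}$ is the sum of two terms. One is the result of $b$ steps of (5.5) started from zero. It has degree less than $b$ and costs $\mathcal O(N'b^2)$. The other is the product (5.4) applied to $u_m$.

The product (5.4) has degree at most $b$ and couples only nodes at distance at most $b$. Cut $u_m$ into $k/b+1=b^{dr}+1$ pieces of degree less than $b$, and evaluate all pieces at the $2b$th roots of unity by the FFT. Partition the patch into cubes of side $b$. For each root and each pair of equal or adjacent cubes, we must multiply a square matrix of order $sb^d$ by a matrix with $b^{dr}+1$ columns. By the choice of $r$, all these products cost
$$\mathcal O\Big(b\cdot\frac{N'}{b^d}\cdot b^{d(r+1)+1/3}\Big)=\mathcal O(N'kb^{1/3}).$$
The direct and inverse FFTs and the addition of the pieces cost $\mathcal O(N'k\ln b)$.

For the skipped indices $m+1,\dots,m+b-1$ we need only the coefficient of $z^k$. These coefficients depend only on the top $b$ coefficients of $u_m$, and are obtained from (5.5) in $\mathcal O(N'b^2)$ operations.

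The two runs of (5.5) thus cost $\mathcal O(WN'kb^{-2/3})$ per group. The product $Hy$ costs $\mathcal O(N'^2k^2)=\mathcal O(WN')$. Summing over the groups gives $\mathcal O(Nkb^{-2/3})$, as announced.

**Conclusion.** Repeat this procedure $\lfloor T/k\rfloor$ times and perform the remaining steps directly. Choose
$$\sigma=\frac{\varepsilon}{2NT\,3^T(2W)^k}.$$
The exact and approximate $k$-step maps both have norm at most $3^k$, so a telescoping sum bounds the total error by $\varepsilon|v|$. The cost is $\mathcal O(NTb^{-2/3})$. This proves Theorem 4.1 with
$$\delta_d=\frac{2}{3(dr+1)(2d+3)} .$$

For Corollary 4.2, write (3.2) as a first order system in the variables $(q/h,\dot q)$. Its generator has norm $\mathcal O(n)$, and by conservation of energy its flow is bounded by a power of $n$, uniformly in time. For a suitable $T=\mathcal O(n)$, the flow over time $t/T$ has norm at most $3/2$.

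Approximate this flow to accuracy $(\varepsilon/n)^C$ by a Taylor polynomial in which $M^{-1}$ is replaced by a polynomial in $M$, both of degree $\mathcal O(\ln(n/\varepsilon))$. By the uniform bound on the flow, $T$ steps amplify the error by at most a power of $n$. After merging nodes as in Subsection 5.4, we obtain a stencil matrix of norm at most $2$ with $s=\mathcal O(\ln^{2d}(n/\varepsilon))$. Extend it by zero to a grid of side $\max(n,T)$ and apply Theorem 4.1. ∎
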